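\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\def\ci{\perp}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\M{\mathcal{M}}
\def\F{\mathcal{F}}

\begin{document}

\title{Faithfulness and Dimension in AMP Chain Graphs with Prescribed State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study whether the faithfulness assumption can be justified for discrete AMP chain graphs as it is for Bayesian networks. Specifically, we prove that every AMP chain graph has a strictly positive faithful distribution on every prescribed state space, including the binary one. We then prove that Meek's measure-zero theorem fails: There is a graph with six nodes for which, whatever the common number of states, almost no Markovian distribution is faithful. We also characterize the graphs whose faithful distributions are dense on every state space. Finally, we show that the dimension of a binary AMP model is NP-hard to approximate, even for graphs of bounded degree.
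\end{abstract}

\section{Introduction}

A chain graph (CG) uses both directed and undirected edges to represent conditional independencies. Which independencies it represents depends on how it is read. Two well-known readings are that of Lauritzen, Wermuth and Frydenberg (LWF) \cite{Lauritzen}, and that of Andersson, Madigan and Perlman (AMP) \cite{AMP}. The latter is the one obeyed by block-recursive linear equations whose Gaussian errors form a Markov network. The constraint-based algorithms for learning AMP CGs \cite{Javidian,Pena2012} are proven correct under the faithfulness assumption, which says that the sampled distribution has exactly the independencies of the graph.

For Bayesian networks, this assumption is backed by a theorem of Meek \cite{Meek} that makes two claims about any prescribed finite state space: Faithful distributions exist, and almost all the Markovian distributions are faithful. Both claims also hold for discrete LWF CGs \cite{Pena2009}, and their Gaussian versions hold for AMP CGs \cite{Levitz}. To our knowledge, neither claim has been decided for discrete AMP CGs. The known proofs parameterize the whole model, and observe that an unwanted independence is a nontrivial polynomial equation in the parameters. No such parameterization is known for discrete AMP models, which may even have singular points \cite{Drton}.

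In this paper, we decide both claims. First, we prove that faithful distributions exist for every AMP CG and every state space (Theorem \ref{the:existence}). Second, we prove that they are dense on every state space iff the graph avoids a certain family of induced subgraphs (Theorem \ref{the:density}). Third, we refute the second claim: The faithful distributions may have measure zero, and even linear dimension within a model of exponential dimension (Theorem \ref{the:measure}). The cause is that the edges at a node compete for degrees of freedom. We use this competition to prove, finally, that the dimension of the model is NP-hard to approximate (Theorem \ref{the:hard}).

\section{Preliminaries}

Throughout, $G$ is a simple graph over a finite set $V$ whose edges are directed ($u \ra v$) or undirected ($u - v$). We assume that $G$ is a CG, i.e. no cycle with a directed edge can be traversed without going against some arrow. We write $Pa(v)$ and $Ch(v)$ for the parents and children of $v$, and $Pa(A) = \bigcup_{v \in A} Pa(v)$. The components of $G$ are the connected components that remain after deleting the directed edges. No directed edge joins two nodes of the same component. A set is complete if every two of its nodes are joined by an undirected edge. The subgraph induced by $A$ is $G_A$. A directed path has the form $v_1 \ra \dots \ra v_n$ with $n \geq 1$.

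An inner node $v$ of a path is a triplex node if the path passes through it as $\ra v \la$, $\ra v \,-$ or $-\, v \la$. Given $Z \subseteq V$, a path with both ends outside $Z$ is $Z$-open if
\begin{itemize}
\item each of its triplex nodes has a directed path to $Z$, and
\item each of its other nodes $v$ that belongs to $Z$ is passed as $-\, v \,-$ and has a parent outside $Z$.
\end{itemize}
For disjoint $A, B, Z \subseteq V$, we write $A \ci_G B | Z$ if no $Z$-open path joins $A$ and $B$.

A state space assigns to each node $v$ the states $\{0, \ldots, k_v - 1\}$, with $k_v \geq 2$. We write $x_A$ for a state of $A$, and $A \ci_p B | Z$ for conditional independence in a distribution $p$. We call $p$ Markovian if $A \ci_G B | Z$ always implies $A \ci_p B | Z$, and faithful if the converse holds too. For a given state space, $\M(G)$ denotes the strictly positive Markovian distributions, and $\F(G)$ the faithful ones among them. By decomposition, $p \in \M(G)$ is faithful iff $a \ci_p b | Z$ fails whenever a $Z$-open path joins the nodes $a$ and $b$.

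By \cite[Theorem 2]{AMP} and \cite[Theorem 4.1]{Levitz}, $p \in \M(G)$ iff
\begin{equation}\label{equ:blocks}
p(x) = \prod_{C} p_C(x_C | x_{Pa(C)})
\end{equation}
where $C$ ranges over the components, and each $p_C$ is a strictly positive conditional distribution with the following two properties:
\begin{itemize}
\item M1: For every $x_{Pa(C)}$, the distribution $p_C(\cdot | x_{Pa(C)})$ is Markovian with respect to the undirected graph $G_C$.
\item M2: For every $u \in Pa(C)$, the marginal of $p_C(\cdot | x_{Pa(C)})$ over $C \setminus Ch(u)$ does not depend on $x_u$.
\end{itemize}
M2 is usually stated by requiring that the marginal over each $D \subseteq C$ depends only on $x_{Pa(D)}$. This is equivalent, because $u \notin Pa(D)$ iff $D \subseteq C \setminus Ch(u)$. We also use the Hammersley-Clifford theorem: For a strictly positive distribution and an undirected graph, the pairwise, local and global Markov properties are all equivalent to factorization over the complete sets \cite[Section 3.2.1]{Lauritzen}.

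The sets $\M(G)$ and $\F(G)$ are semialgebraic and, thus, they have a dimension. A semialgebraic map does not increase dimension, and it decreases it by at most $r$ if all its fibers have dimension at most $r$ \cite{BCR}. We say that almost all (respectively, almost no) distributions in $\M(G)$ are faithful if $\M(G) \setminus \F(G)$ (respectively, $\F(G)$) has smaller dimension than $\M(G)$. Equivalently, that set is null for the Hausdorff measure of dimension $\dim \M(G)$. For Bayesian networks, this agrees with the notion in \cite{Meek}.

\section{Existence}\label{sec:existence}

Assume first that all the variables are binary. We use the discrete error nodes of Pe\~na \cite[Section 6]{Pena2015}: Each variable has a deterministic mechanism, an error indicates whether the mechanism fails, and the errors form a Markov network over the undirected edges. We take every mechanism to be a disjunction. Specifically, let $t$ consist of a positive number $t_v$ for each node and a positive number $t_{uv}$ for each undirected edge. Let $p_t$ be the distribution generated by the following procedure, where $\oplus$ is addition modulo 2 and an empty maximum is 0.
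\begin{center}
\begin{tabular}{rl}
1 & Draw $e \in \{0,1\}^V$ with probability proportional to $\prod_v t_v^{e_v} \prod_{u - v} t_{uv}^{e_u e_v}$\\
2 & For each node $v$, taking parents before children\\
3 & \hspace{0.25cm} Set $x_v = e_v \oplus \max_{u \in Pa(v)} x_u$\\
\end{tabular}
\end{center}
The map from $e$ to $x$ is a bijection, with inverse $e_v(x) = x_v \oplus \max_{u \in Pa(v)} x_u$. Hence,
\[
p_t(x) \propto \prod_v t_v^{e_v(x)} \prod_{u - v} t_{uv}^{e_u(x) e_v(x)}.
\]

\begin{lemma}\label{lem:markov}
For every $t$, $p_t \in \M(G)$.
\end{lemma}

\begin{proof}
The distribution in line 1 is a product of distributions $\pi_C$, one per component, and $\pi_C$ is Markovian with respect to $G_C$. Thus, Equation \ref{equ:blocks} holds with $p_C(x_C | x_{Pa(C)}) = \pi_C(e_C(x))$. For fixed $x_{Pa(C)}$, the vector $e_C(x)$ is $x_C$ with some fixed coordinates flipped, which gives M1. The marginal of $p_C$ over $D$ is the marginal of $\pi_C$ evaluated at $e_D(x)$. This involves only $x_D$ and $x_{Pa(D)}$, which gives M2. \qed
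\end{proof}

The usual way to show that a dependence holds for generic parameters is to switch off all the edges outside one open path and its paths to the conditioning set. We cannot do so, because our directed edges carry no parameters. Instead, we show that an independence that held for all $t$ would split the errors into two unrelated groups.

\begin{lemma}\label{lem:polynomial}
If a $Z$-open path joins $a$ and $b$, then there is a nonzero polynomial $\Delta$ such that $a \ci_{p_t} b | Z$ implies $\Delta(t) = 0$.
\end{lemma}

\begin{proof}
Let $\Omega = \{x \in \{0,1\}^V : x_Z = 0\}$. We call features the following functions on $\Omega$: $x_a$, $x_b$, the errors $e_v$, and the products $e_u e_v$ for the undirected edges $u - v$. We associate with them the distinct indeterminates $s_a$, $s_b$, $t_v$ and $t_{uv}$, respectively. Every feature is 0 at $x = 0$. We call the errors $e_w$ with $w \notin Z$ free. By line 3, they take each value in $\{0,1\}^{V \setminus Z}$ at exactly one point of $\Omega$. Let
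\[
W = \sum_{x \in \Omega} s_a^{x_a} s_b^{x_b} \prod_v t_v^{e_v(x)} \prod_{u - v} t_{uv}^{e_u(x) e_v(x)} = W_{00} + s_a W_{10} + s_b W_{01} + s_a s_b W_{11}
\]
where the $W_{ij}$ are nonzero polynomials in $t$. They are proportional to the probabilities of the states of $(a, b)$ given $x_Z = 0$. Thus, the independence implies that $\Delta = W_{00} W_{11} - W_{10} W_{01}$ vanishes at $t$. Assume for a contradiction that $\Delta$ is the zero polynomial. Then,
\[
W_{00} W = (W_{00} + s_a W_{10}) (W_{00} + s_b W_{01}).
\]
Let $R$ be an irreducible factor of $W$ in which $s_a$ occurs. It must divide $W_{00} + s_a W_{10}$, and so $s_b$ does not occur in it. Write $W = R B$. Since $W$ has degree at most one in each indeterminate, $R$ and $B$ have no indeterminate in common.

Color a feature red if its indeterminate occurs in $R$, and blue otherwise. Thus, $x_a$ is red and $x_b$ is blue. The monomials of $W$ are exactly the products of a monomial of $R$ and a monomial of $B$. Therefore, any $x, x' \in \Omega$ can be mixed: Some $x'' \in \Omega$ agrees with $x$ on the red features and with $x'$ on the blue ones. We draw three consequences.

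(i) \emph{If $x$ and $x'$ differ in a single free error $e_w$, then every feature on which they differ has the color of $e_w$.} By symmetry, let $e_w$ be blue. Then, $x''$ has the same free errors as $x'$, and so $x'' = x'$. Hence, $x$ and $x'$ agree on all the red features.

(ii) \emph{If $u - v$ is in $G$ and neither $e_u$ nor $e_v$ is constant on $\Omega$, then they have the same color.} Otherwise, we may assume by symmetry that $e_u$ and $e_u e_v$ are red and $e_v$ is blue. Mixing gives a point where $e_u = e_v = 1$. Mixing this point with 0 gives a point where $e_u e_v = 1$ and $e_v = 0$, which is impossible.

(iii) \emph{Let $w \notin Z$ have a directed path to $z \in Z \cup \{a, b\}$ with no node in $Z$ except possibly $z$. Let $\phi_z$ be the feature $e_z$ if $z \in Z$, and $x_z$ otherwise. Then, $\phi_z$ is not constant and it has the color of $e_w$.} To see it, let $x$ be the indicator of the nodes reachable from $w$ by directed paths that avoid $Z$. The only nonzero free error at $x$ is $e_w$, and $\phi_z(x) = 1$. Now, apply (i) to $x$ and 0.

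Give each node the color of its error. By (iii), $a$ is red and $b$ is blue. We reach a contradiction by showing that every edge of the open path has ends of the same color.

Consider a directed edge $w \ra v$ of the path. Openness implies that $w \notin Z$. Follow the path from $v$, away from $w$, for as long as its edges point forward. We stop at an end of the path or at a triplex node. Hence, $v$ has a directed path to $Z \cup \{a, b\}$. Take a shortest one, and let $z$ be its last node. By (iii), $e_w$ has the color of $\phi_z$. So does $e_v$: This follows from (iii) if $v \notin Z$, whereas $\phi_z = e_v$ if $v \in Z$.

Consider an undirected edge of the path, and let $v$ be either of its ends. If $v \notin Z$, then $e_v$ is free and thus not constant. If $v \in Z$, then $v$ has a parent outside $Z$. This is part of openness if $v$ is not a triplex node, and otherwise the tail of an edge of the path into $v$ is such a parent. Then, $e_v$ is not constant by (iii). Hence, (ii) applies to the edge. \qed
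\end{proof}

\begin{theorem}\label{the:existence}
For every AMP CG $G$ and every state space, $\F(G) \neq \emptyset$. In the binary case, $p_t$ is faithful for Lebesgue almost every $t$.
\end{theorem}

\begin{proof}
There are finitely many triples $(a, b, Z)$, and the zero set of a nonzero polynomial is null. Thus, the binary case follows from Lemmas \ref{lem:markov} and \ref{lem:polynomial}. In general, split the states of each variable into two nonempty groups. Choose the groups according to a faithful $p_t$, and then choose a state in each group uniformly and independently. The marginal over any set $A$ equals that of $p_t$ times one positive factor for each variable in $A$. These factors cancel in the equations that define conditional independence, and so the independencies are unchanged. \qed
\end{proof}

\section{Density}\label{sec:density}

A fan consists of a node $u$ and a chordless path $a - c_1 - \dots - c_l - b$ with $l \geq 1$, such that $u$ is a parent of every $c_i$ but of neither $a$ nor $b$. Fans are among the induced subgraphs called biflags in \cite{AMP}. We show that they decide whether faithfulness is generic. Let
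\[
\nu(G) = \sum_K \prod_{v \in K} (k_v - 1) \prod_{u \in Pa(K)} k_u
\]
where $K$ ranges over the nonempty complete sets of $G$.

\begin{lemma}\label{lem:nofan}
If $G$ has no fan, then there is a rational bijection from $\M(G)$ onto an open convex subset of $\mathbb{R}^{\nu(G)}$ whose inverse is real analytic.
\end{lemma}

\begin{proof}
The strictly positive Markovian distributions of an undirected graph form a regular exponential family. Its mean parameters are the probabilities $\mu_K(x_K)$ of the states $x_K$ without zero coordinates, where $K$ is nonempty and complete. They determine the distribution analytically, and they range over an open convex set \cite[Chapters 8 and 9]{BN}. Thus, choosing a $p_C$ that satisfies M1 amounts to choosing a point $\mu(\cdot | x_{Pa(C)})$ of this set for each $x_{Pa(C)}$.

Let $u \in Pa(C)$ and $D = C \setminus Ch(u)$. Any two nonadjacent nodes $a, b \in D$ are separated in $G_C$ by $D \setminus \{a, b\}$. Otherwise, a shortest path between them with all its inner nodes in $Ch(u)$ would form a fan with $u$. Therefore, under M1, the marginal of $p_C(\cdot | x_{Pa(C)})$ over $D$ is Markovian with respect to $G_D$. This is the collapsibility criterion of \cite{AE}. That marginal is then determined by the $\mu_K$ with $K \subseteq D$. Hence, M2 holds iff every $\mu_K(x_K | x_{Pa(C)})$ depends on $x_{Pa(C)}$ only through $x_{Pa(K)}$. Over all the components, these conditions define a linear space of dimension $\nu(G)$. It meets the product of the open convex sets above, because the uniform distribution is in $\M(G)$. \qed
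\end{proof}

\begin{lemma}\label{lem:fan}
If $G$ has a fan then, for some state space, a nonempty relatively open subset of $\M(G)$ contains no faithful distribution.
\end{lemma}

\begin{proof}
Let $u$, $a$ and $b$ be as in the definition of a fan, and let $C$ be the component of $a$ and $b$. Let $D = C \setminus Ch(u)$, and let $S = \{s_1, \ldots, s_r\}$ be the neighbors of $a$ in $C \cap Ch(u)$. Give $a$ the states $(i, y)$ with $i \in \{0, 1\}$ and $y \in \{0,1\}^r$. We call $i$ the block of the state. Make all the other variables binary.

Define $p_0$ as follows. The variables outside $S$ are independent and uniform. Given them, the variables in $S$ are independent, and $s_j$ equals $y_j$ with probability $3/4$ if $i = x_u$, and with probability $1/2$ otherwise. Given $x_u$, the distribution of $C$ factorizes over the edges $a - s_j$, and its marginal over $D$ is uniform. No other parent has any effect. Hence, $p_0 \in \M(G)$.

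Let $Z = (D \cup Pa(C)) \setminus \{a, b, u\}$, and fix a state $x_Z$. For $p \in \M(G)$ and $i \in \{0,1\}$, let $L_i(p)$ be the span of the vectors
\[
x_a \mapsto p(x_a | x_{C \setminus a}, x_{Pa(C)})
\]
whose conditioning states agree with $x_Z$ and $x_u = i$. By M1 and because $b$ is not adjacent to $a$, these vectors depend only on $x_S$. Thus, $L_i(p)$ is spanned by $2^r$ vectors that vary continuously with $p$.

At $p_0$, these vectors are proportional to $x_a \mapsto p_0(x_S | x_a, x_u = i)$. On block $i$, the latter are the rows of a tensor power of an invertible $2 \times 2$ matrix, and each has average $2^{-r}$. On the other block, each is the constant $2^{-r}$. Therefore, $\dim L_i(p_0) = 2^r$, and $L_0(p_0) \cap L_1(p_0)$ consists of the constant vectors. So, $L_0(p_0) + L_1(p_0)$ has dimension $2^{r+1} - 1$. Rank is lower semicontinuous and, thus, for all $p \in \M(G)$ close enough to $p_0$ and all $x_Z$,
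\[
\dim (L_0(p) \cap L_1(p)) \leq 2^r + 2^r - (2^{r+1} - 1) = 1.
\]

Now, view $p(x_D | x_{Pa(C)})$, with $x_Z$ fixed and $x_u = i$, as a matrix with rows $x_a$ and columns $x_b$. It is obtained by summing $p(x_C | x_{Pa(C)})$ over the states of $C \cap Ch(u)$, and so its columns lie in $L_i(p)$. By M2, it is the same matrix for $i = 0$ and $i = 1$. Hence, it has rank one. Since $x_Z$ is arbitrary, $a \ci_p b | Z \cup \{u\}$. However, the path of the fan is $(Z \cup \{u\})$-open. Thus, $p$ is not faithful. \qed
\end{proof}

\begin{theorem}\label{the:density}
The following statements are equivalent for an AMP CG $G$:
\begin{enumerate}
\item[(a)] $G$ has no fan.
\item[(b)] For every state space, some probability measure with full support on $\M(G)$ gives $\F(G)$ probability one.
\item[(c)] For every state space, $\F(G)$ is dense in $\M(G)$.
\end{enumerate}
If they hold, then $\dim \M(G) = \nu(G)$ and almost all distributions in $\M(G)$ are faithful.
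\end{theorem}

\begin{proof}
Assume (a), and identify $\M(G)$ with the open convex set of Lemma \ref{lem:nofan}. An independence that is not a separation is a system of real analytic equations on this set. By Theorem \ref{the:existence}, at least one of the equations does not hold identically. Since the set is connected, the solutions are Lebesgue null. This proves the last sentence of the theorem. It also proves (b), by taking any measure with a positive density. Next, (b) implies (c), because a set of probability one meets every open set of positive probability. Finally, (c) implies (a) by Lemma \ref{lem:fan}. \qed
\end{proof}

One might hope that the distributions in such an open set are at least faithful to some other AMP CG, which a learning algorithm could return. This is not so in general. Let $G$ consist of $a - c - b$ and $u \ra c$. In the proof of Lemma \ref{lem:fan}, give $u$ a third state, under which $c$ ignores $a$ and equals $b$ with probability $3/4$. The same proof shows that every $p \in \M(G)$ near $p_0$ satisfies $a \ci_p b | u$. It also satisfies $a \ci_p b | \{c, u\}$ by M1. By continuity, it satisfies neither $a \ci_p c | u$ nor $b \ci_p c | u$. No regular Gaussian distribution has this pattern, by the recursion for partial covariances. Since every AMP CG has a faithful regular Gaussian distribution \cite{Levitz}, $p$ is faithful to no AMP CG at all.

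\section{Measure}\label{sec:measure}

Lemma \ref{lem:fan} does not yet refute Meek's second claim, because its open set could lie in a part of $\M(G)$ of low dimension. It also uses unequal numbers of states. The next theorem removes both reservations.

\begin{theorem}\label{the:measure}
Almost no distribution in $\M(G)$ is faithful in each of the following cases:
\begin{enumerate}
\item[(a)] $G$ consists of $u_1 \ra c \la u_2$, the edge $c - b$ and the complete set $\{a_1, a_2, c\}$, and all the variables have $k \geq 2$ states.
\item[(b)] $G$ consists of the edges $c - a_i$ for $i = 1, 2, 3$ and $u_j \ra c$ for $j = 1, \ldots, q$ with $q \geq 1$, and all the variables are binary. In this case,
\[
\dim \F(G) = q + 7 \quad \text{and} \quad \dim \M(G) \geq q + 4 + 2^{q+1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases, the parents of $c$ are mutually independent. Let $y$ denote their joint state.

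(a) Let $A = \{a_1, a_2\}$. By M1, $p(x_A, x_c, x_b | y) = Q_y(x_A, x_c) R_y(x_c, x_b)$, where $Q_y$ is a $k^2 \times k$ matrix and $R_y$ is a stochastic $k \times k$ matrix. By M2, $Q_y R_y = P$ for all $y$, where $P$ is the joint distribution of $A$ and $b$. If $p$ is faithful, then $a_1$ and $b$ are dependent. So, $P$ has rank at least two, and so has every $R_y$. Given $P$ and $R_y$, each row of $Q_y$ then lies in an affine space of dimension at most $k - 2$. Counting the parameters of the parents, of $P$, and of $R_y$ and $Q_y$ for the $k^2$ states $y$, we get
\begin{align*}
\dim \F(G) &\leq 2(k-1) + (k^3 - 1) + k^2 \big[ (k^2 - k) + k^2 (k-2) \big]\\
&= 2(k-1) + k^4 (k-1) - 1.
\end{align*}
On the other hand, let $a_1$, $a_2$ and $b$ be uniform, and independent of each other and of the parents. Let $p(x_c | x_A, y)$ be any strictly positive conditional distribution. Then, M1 and M2 hold. Hence, $\dim \M(G) \geq 2(k-1) + k^4 (k-1)$.

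(b) By M2, the distribution of $(a_1, a_2, a_3)$ given $y$ does not depend on $y$. Let $m_{ij}$ denote its covariances and $m_{123}$ its third mixed central moment. If $p$ is faithful, then $m_{12} m_{13} m_{23} \neq 0$. Fix $y$, and let $\pi = p(x_c = 1 | y)$ and
\[
\delta_i = p(x_{a_i} = 1 | x_c = 1, y) - p(x_{a_i} = 1 | x_c = 0, y).
\]
By M1, the classical moment equations of latent class analysis \cite{LH} hold:
\[
m_{ij} = \pi (1 - \pi) \delta_i \delta_j \quad \text{and} \quad m_{123} = \pi (1 - \pi) (1 - 2 \pi) \delta_1 \delta_2 \delta_3.
\]
Hence,
\[
\frac{1}{\pi (1 - \pi)} = 4 + \frac{m_{123}^2}{m_{12} m_{13} m_{23}} \quad \text{and} \quad \delta_1^2 = \frac{m_{12} m_{13}}{m_{23} \, \pi (1 - \pi)}
\]
and similarly for $\delta_2$ and $\delta_3$. This leaves finitely many values for $\pi$ and the $\delta_i$. Together with the means of the $a_i$, they determine the distribution of the component given $y$. Thus, the $q$ parameters of the parents and the 7 parameters of $(a_1, a_2, a_3)$ determine a faithful $p$ up to finitely many choices. So, $\dim \F(G) \leq q + 7$. Equality follows from Theorem \ref{the:existence}, because $t$ has $q + 7$ coordinates and $t \mapsto p_t$ is injective.

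For the lower bound, choose the means of the $q$ parents and of the three $a_i$, and a number $\gamma$. For each $y$, choose also a mean $\pi_y$ for $c$ and a number $\gamma_y$. Given $y$, let $a_3$ be independent of the rest, and let $a_1 - c - a_2$ be the Markov chain with these means and with
\[
\mathrm{Cov}(a_1, c) = \gamma_y \quad \text{and} \quad \mathrm{Cov}(c, a_2) = \gamma \, \pi_y (1 - \pi_y) / \gamma_y.
\]
Then, $\mathrm{Cov}(a_1, a_2) = \gamma$ for every $y$, and so M1 and M2 hold. The resulting distribution is strictly positive when all the means are near $1/2$, all the $\gamma_y$ are near $1/8$, and $\gamma$ is near 0. It determines the $q + 4 + 2^{q+1}$ numbers chosen. Finally, this count exceeds $q + 7$ for all $q \geq 1$. \qed
\end{proof}

\section{Dimension}\label{sec:dimension}

Scores such as BIC require the dimension of the model. For Bayesian networks and LWF CGs of bounded degree, it is a sum of local parameter counts. The same holds for AMP CGs without fans, by Theorem \ref{the:density}. In the examples of Theorem \ref{the:measure}, however, dimension is gained by giving up some edges in favor of others. We now show that making the best such choice is hard.

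Let $\Gamma$ be a triangle-free undirected graph with $f$ vertices and maximum degree at most three, and let $\alpha(\Gamma)$ be its independence number. Given $q \geq 1$, we build an AMP CG $G$ over binary variables as follows.
\begin{center}
\begin{tabular}{rl}
1 & For each vertex $i$ of $\Gamma$, create a complete set $T_i$ of three nodes\\
2 & For each edge $ij$ of $\Gamma$, merge a node of $T_i$ and a node of $T_j$,\\
& using only nodes that have not been merged before\\
3 & Let $H$ be the resulting undirected graph\\
4 & Obtain $G$ by giving each node of $H$ its own $q$ new parents\\
\end{tabular}
\end{center}
The maximum degree of $G$ is at most $q + 4$. Since $\Gamma$ is triangle-free, every complete set of $H$ is contained in some $T_i$. For the same reason, if $T_i$ and $T_j$ share a node $c$, then no edge joins $T_i \setminus c$ and $T_j \setminus c$. Let $N = 2^q$.

\begin{lemma}\label{lem:dimension}
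$\alpha(\Gamma) N^3 \leq \dim \M(G) \leq \alpha(\Gamma) N^3 + 21 f N^2$.
\end{lemma}

\begin{proof}
Let $I$ be an independent set of $\Gamma$. Obtain $G'$ from $G$ by keeping only those undirected edges that lie in some $T_i$ with $i \in I$. Then, $\M(G') \subseteq \M(G)$. The components of $G'$ are complete, and so it has no fan. By Lemma \ref{lem:nofan}, $\dim \M(G') = \nu(G') \geq |I| N^3$. This proves the lower bound.

For the upper bound, let $p \in \M(G)$. For a node $v$ of $H$, let $y_v$ be the state of its parents, which takes $N$ values, and let $z_v = (x_v, y_v)$. We need two facts. First, if $A$ and $B$ are disjoint sets of nodes of $H$ with no edge between them, then $z_A$ and $z_B$ are independent given all the other variables. The reason is that every path between them passes as $-\, v \,-$ through some $v \notin A \cup B$, and both $v$ and its parents are conditioned on. Second, $y_c$ is independent of the set of all the variables outside $z_c$, by Equation \ref{equ:blocks} and M2.

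By the first fact and the Hammersley-Clifford theorem, $\log p = \sum_i \varphi_i(z_{T_i})$ for some functions $\varphi_i$. Define the odds ratios
\[
\rho_i(y_{T_i}) = \prod_{x_{T_i}} p(x_{T_i}, y_{T_i}, z')^{(-1)^{|x_{T_i}|}}
\]
where $|x_{T_i}|$ is the number of ones in $x_{T_i}$, and $z'$ is a state of the remaining variables. The choice of $z'$ is irrelevant, because each $\varphi_j$ with $j \neq i$ involves at most one node of $T_i$ and thus cancels. Let $\mu$ list the means of all the parents, the probabilities $p(x_v = 1 | y_v)$ for the nodes of $H$, and the probabilities $p(x_v = x_w = 1 | y_v, y_w)$ for its edges. It has at most $3 f (q + N + N^2) \leq 9 f N^2$ entries.

The pair $(\mu, \rho)$ determines $p$, as in the mixed parameterization of an exponential family \cite{BN}. To see it, let $p$ and $p'$ have the same pair, and fix the state $y$ of all the parents. Equality of the odds ratios implies that $\log p(x | y) - \log p'(x | y)$ is a linear combination of 1, the $x_v$, and the $x_v x_w$ with $v - w$ in $H$. By M2 and equality of $\mu$, these functions have the same expectations under both distributions. Thus,
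\[
\sum_x \big( p(x | y) - p'(x | y) \big) \big( \log p(x | y) - \log p'(x | y) \big) = 0.
\]
All the terms are nonnegative, and so $p = p'$. It remains to show that the vectors $\rho$ form a set of dimension at most $\alpha(\Gamma) N^3 + 12 f N^2$.

Let $c$ be shared by $T_i$ and $T_j$, and let $A = T_i \setminus c$ and $B = T_j \setminus c$. Fix a state $z'$ of the variables outside $z_A$, $z_B$ and $z_c$. By the first fact,
\[
p(z_A, z_B, x_c, z' | y_c) = g_{x_c, y_c}(z_A) \, h_{x_c, y_c}(z_B)
\]
for some positive vectors $g_{x_c, y_c}$ and $h_{x_c, y_c}$ of length $4 N^2$. Then,
\begin{equation}\label{equ:rho}
\rho_i(y_{T_i}) = \prod_{x_{T_i}} g_{x_c, y_c}(x_A, y_A)^{(-1)^{|x_{T_i}|}}
\end{equation}
and similarly for $\rho_j$ and $h$. By the second fact, the matrix
\[
P_c = g_{0, y_c} h_{0, y_c}^\top + g_{1, y_c} h_{1, y_c}^\top
\]
does not depend on $y_c$. There are two cases.
\begin{itemize}
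\item $P_c$ has rank two. Then, all the $2N$ vectors $g_{x_c, y_c}$ lie in its column space. By Equation \ref{equ:rho}, the whole array $\rho_i$ is a rational function of a basis of that space and $4N$ coefficients. These are $8 N^2 + 4 N \leq 12 N^2$ numbers. The same holds for $\rho_j$. We call $i$ and $j$ rigid.

\item $P_c$ has rank one. Then, for each $y_c$, either $g_{0, y_c}$ and $g_{1, y_c}$ are proportional or $h_{0, y_c}$ and $h_{1, y_c}$ are. By Equation \ref{equ:rho}, we can partition the values of $y_c$ into two sets $Y_{c,i}$ and $Y_{c,j}$ such that $\rho_i = 1$ whenever $y_c \notin Y_{c,i}$, and $\rho_j = 1$ whenever $y_c \notin Y_{c,j}$.
\end{itemize}
In the first case, choose the partition into $Y_{c,i}$ and $Y_{c,j}$ arbitrarily. If $c \in T_i$ is not shared, let $Y_{c,i}$ contain all the values of $y_c$. If $i$ is not made rigid by any of its nodes, then $\rho_i = 1$ outside $\prod_{c \in T_i} Y_{c,i}$. There are finitely many choices of ranks and partitions. For each choice, $\rho$ lies in a semialgebraic set of dimension at most
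\[
12 f N^2 + \sum_i \prod_{c \in T_i} |Y_{c,i}|.
\]
To bound the sum, draw all the $y_c$ independently and uniformly. The vertices $i$ with $y_c \in Y_{c,i}$ for all $c \in T_i$ form an independent set of $\Gamma$. Its expected size is the sum divided by $N^3$. Hence, the sum is at most $\alpha(\Gamma) N^3$. \qed
\end{proof}

\begin{theorem}\label{the:hard}
There are constants $d$ and $\varepsilon > 0$ such that it is NP-hard to approximate $\dim \M(G)$ within a factor $1 + \varepsilon$, even if all the variables are binary and $G$ has maximum degree at most $d$.
\end{theorem}

\begin{proof}
For graphs $\Gamma_0$ of maximum degree three, it is NP-hard to approximate $\alpha(\Gamma_0)$ within some constant factor greater than one \cite{BK}. Replacing each of the $m$ edges of $\Gamma_0$ with a path of length three gives a triangle-free graph $\Gamma$ with $\alpha(\Gamma) = \alpha(\Gamma_0) + m$ \cite{Poljak}. A graph of maximum degree three has an independent set with at least a quarter of its vertices, and so $m \leq 6 \alpha(\Gamma_0)$. Hence, approximating $\alpha(\Gamma)$ within a factor $1 + 3 \varepsilon$ is NP-hard for some $0 < \varepsilon < 1$. Since $f \leq 4 \alpha(\Gamma)$, Lemma \ref{lem:dimension} gives
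\[
\alpha(\Gamma) \leq N^{-3} \dim \M(G) \leq (1 + 84 / N) \, \alpha(\Gamma).
\]
Fix $q$ such that $84 / N \leq \varepsilon$, and let $d = q + 4$. The result follows because $(1 + \varepsilon)^2 \leq 1 + 3 \varepsilon$. \qed
\end{proof}

\section{Discussion}

The two claims in Meek's theorem come apart for discrete AMP CGs. Faithful distributions always exist. Thus, AMP separation is complete on every prescribed state space, and the guarantees of the learning algorithms are never vacuous. On the other hand, faithfulness cannot be defended in general on the grounds that its violations are exceptional. That defense is valid for graphs without fans. For every other graph, there is a state space on which every prior with full support gives the violations positive probability.

Two questions remain open. We have not determined whether every graph with a fan has a state space on which the unfaithful distributions have full dimension. Theorem \ref{the:density} characterizes density, whereas Theorem \ref{the:measure} concerns particular graphs. Nor have we characterized the graphs for which almost all binary distributions are faithful.

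The closest work to ours is that of Drton \cite{Drton}, who analyzes the equations of the model of the four-node fan and shows that its binary version has singular points. That analysis is the precursor of Lemma \ref{lem:fan}. Singular points do not by themselves rule out generic faithfulness. Our results show that there may be whole open regions, and even regions of full measure, on which an additional independence holds. Boeken, Forr\'e and Mooij \cite{BFM} prove that faithfulness is typical in the topological sense for several classes of Bayesian networks. Theorem \ref{the:density} identifies exactly the AMP CGs for which this is so on all finite state spaces.

Existence of discrete faithful distributions is often proven by taking a product of distributions, one for each required dependence \cite{GP,SB}. This makes the state spaces grow with the graph, and so it cannot give Theorem \ref{the:existence}. The polynomial method of \cite{Levitz,Meek,Pena2009} keeps the state space fixed, but it uses parameters that can switch off each edge. The binary star of Theorem \ref{the:measure} shows that such parameters are not available here: Given the distribution of the three leaves, a faithful distribution has only finitely many options for the effect of the parents. The error nodes of \cite{AMP,Pena2015} provide Markovian distributions in spite of this, and Lemma \ref{lem:polynomial} shows that one fixed choice of mechanisms suffices for faithfulness.

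\end{document}
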